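# Learning Lexicographic Preference Trees from Positive Examples: Optimal Rates under Geometric Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Lexicographic preference trees can be learnt from a history of chosen items, and experiments have suggested that the ranking loss is then inversely proportional to the size of the history. We determine the best possible rate, up to constant factors, for trees with one attribute per node and bounded domains. We assume that the probability of an item is a regular decreasing function of its rank, such as the geometric law of those experiments. With $n$ attributes, $n$ large, and $\ln n\le m\le 2^n$ examples, the optimal expected loss on randomly generated trees has order $(\ln n/m)^\alpha$. The exponent $\alpha\in[2/3,1]$ is explicit, and it is less than 1 whenever nodes split with positive probability. For trees with at most $\ell$ leaves, the minimax loss has order $\min\{\ell\ln n/m,\ (\ln n/m)^{2/3}\}$. One polynomial-time algorithm attains both rates. On random trees, the exponent of the existing greedy algorithm, pruned or not, is at most $2/3+o(1)$.

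## 1 Introduction

An on-line configurator seldom gets to ask its customers to compare products, but it knows which products they bought. (Fargier, Gimenez, and Mengin 2018) proposed to learn a ranking of the catalogue from such a history, assuming that better products are bought more often. They represent the ranking by a lexicographic preference tree, or LP-tree (Booth et al. 2010), and evaluate it by the *ranking loss*, the excess normalised rank that it gives to a future purchase. They test a greedy algorithm on random trees, whose nodes split with probability $\sigma$, with purchases whose ranks follow a truncated geometric law. They leave the sample complexity open, and observe that the loss appears inversely proportional to the number $m$ of examples.

The best guarantee that we know of is due to (Fargier et al. 2022). For trees with $\ell$ leaves and one attribute per node, over $n$ attributes with at most $D$ values, $O(\ell^2D^4\varepsilon^{-2}\ln(nD/\delta))$ examples give loss $\varepsilon$ with probability $1-\delta$. This holds for every decreasing distribution. It only yields a rate of $m^{-1/2}$, it deteriorates with the number of leaves, and it comes with no lower bound.

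We show that the optimal rate depends on how fast the tree branches. Our results concern complete trees with one attribute per node, bounded $D$, large $n$, and $\ln n\le m\le2^n$. The distributions are *regular*: as a function of the normalised rank, the density and the absolute value of its slope are bounded above and away from zero. Let $\eta=\ln n/m$.

- **Every tree.** We define a number $b_{\mathcal L}(\eta)$, which counts the branches of $\mathcal L$ at the resolution that the sample allows. An algorithm using $O(nm^{3/2})$ operations has expected loss $O(\eta\, b_{\mathcal L}(\eta))$. No learner improves on this, beyond a constant factor, on all the trees that agree with $\mathcal L$ at that resolution (Propositions 4 and 7).
- **Random trees.** The optimal expected loss is $\Theta(\eta^\alpha)$, where $\alpha$ solves
$$E\big[d^{\,2\alpha-2}(1-\sigma+\sigma d^{\,\alpha})\big]=1$$
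and $d$ is the size of a random domain (Proposition 8). The rate $1/m$ is thus impossible for every $\sigma>0$. The splitting probability and domain sizes of the 2018 experiments give $\alpha\approx0.861$.
- **Trees with $\ell$ leaves.** The minimax expected loss is $\Theta(\min\{\ell\eta,\eta^{2/3}\})$ (Proposition 9). For regular distributions, the factor $\ell^2/\varepsilon^2$ above becomes $\min\{\ell/\varepsilon,\varepsilon^{-3/2}\}$, which is optimal.
- **The greedy algorithm.** With a fixed splitting threshold, its expected loss on random trees is at least $m^{-2/3-o(1)}$, with or without pruning (Proposition 10). Its exponent is therefore suboptimal for every $\sigma<1$.

Several of our tools are borrowed. The decomposition of ranks is that of (Lang, Mengin, and Xia 2012). Our choice of node labels follows the score of (Fargier et al. 2022), and a size penalty already appears in the 2018 pruning step. Optimising a penalised tree by dynamic programming, with an oracle inequality, is classical in regression and classification (Donoho 1997; Scott and Nowak 2006; Blanchard et al. 2007). Fast ranking rates from a variance bound appear in (Clémençon, Lugosi, and Vayatis 2008). The lower bound combines the methods of Assouad and Fano (Yu 1997), and $1-\alpha$ is a Malthusian parameter in the sense of branching processes (Nerman 1981).

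Sections 2 and 3 set up the trees and the probabilistic model. Section 4 proves the lower bound, and Section 5 gives the matching algorithm. Section 6 derives the two rates, and Section 7 examines the greedy algorithm.

## 2 Lexicographic preference trees

### Notations

There are $n$ attributes. The domain $\underline X$ of each attribute $X$ has between 2 and $D$ values. For a set $\mathbf U$ of attributes, $\underline{\mathbf U}$ is the set of its assignments. An *outcome* assigns all the attributes, and $M$ is the number of outcomes. The inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|$ refer to the uniform distribution on outcomes. The *normalised rank* in a linear order $\succ$ is
$$r_\succ(\mathbf o)=\big(\mathsf{rank}(\succ,\mathbf o)-\tfrac12\big)/M .$$

Each node of an LP-tree has a *label* $(X,>)$, made of an attribute and a linear order on its domain. A non-leaf node either has a single child, or *splits* and has one child per value of $X$. Each attribute occurs exactly once on each branch. Two outcomes are compared at the first node of their common path whose attribute distinguishes them. Local preferences that depend on earlier attributes are expressed by splitting.

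We write $r_{\mathcal L}$ for the normalised rank in the order defined by $\mathcal L$, and $\ell(\mathcal L)$ for its number of leaves. The set of attributes above a node $N$ is $\mathsf{Anc}(N)$, and its size is the *depth* of $N$. Those at splitting nodes form $\mathsf{Inst}(N)$, and $\mathsf{inst}(N)$ is the assignment to them that leads to $N$. The *cell* $C(N)$ is the set of outcomes that extend $\mathsf{inst}(N)$.

### Width, share and signal

The *width*, *share* and *signal* of a node are
$$w(N)=1/|\underline{\mathsf{Anc}(N)}|,\qquad q(N)=1/|\underline{\mathsf{Inst}(N)}|,\qquad s(N)=q(N)\,w(N)^2 .$$
The cell contains a fraction $q(N)$ of the outcomes. It is partitioned into *blocks*, one for each assignment $\mathbf v$ of $\mathsf{Anc}(N)$ that extends $\mathsf{inst}(N)$. A block contains a fraction $w(N)$ of the outcomes, and their ranks are consecutive.

Let $\mathcal S$ be the subtree at $N$, viewed as an LP-tree on the remaining attributes. On the block of $\mathbf v$,
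$$r_{\mathcal L}=a_{\mathbf v}+w(N)\,r_{\mathcal S},\tag{1}$$
where $a_{\mathbf v}$ depends only on $\mathbf v$ and the labels above $N$. So if $\mathcal L'$ has the same path to $N$, with subtree $\mathcal S'$ there, then
$$\|(r_{\mathcal L}-r_{\mathcal L'})1_{C(N)}\|^2=s(N)\,\|r_{\mathcal S}-r_{\mathcal S'}\|^2\le s(N).\tag{2}$$

Suppose that the root of $\mathcal S$ has label $(X,>)$, with $d=|\underline X|$. Let $\pi\in\{0,\dots,d-1\}$ be the position of $\mathbf o[X]$ in $>$, the best value being at position 0. Then
$$r_{\mathcal S}-\tfrac12=\varphi+\psi,\qquad\varphi=\frac{\pi+1/2}{d}-\frac12 .\tag{3}$$
Given $X$, the remainder $\psi$ is a centred normalised rank divided by $d$, so it has mean zero. Moreover,
$$\|\varphi\|^2=\frac{d^2-1}{12d^2}\ge\frac1{16},\qquad\|\psi\|^2\le\frac1{12d^2}\le\frac1{48}.$$

**Proposition 1.** *Let $\mathcal S,\mathcal S'$ be LP-trees on the same attributes. If their root attributes differ, then $\|r_{\mathcal S}-r_{\mathcal S'}\|\ge1/10$. If their root labels differ, then $\|r_{\mathcal S}-r_{\mathcal S'}\|\ge\gamma:=1/(10D^2)$.*

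*Proof.* Condition on the root attribute $X$ of $\mathcal S$; conditional expectation does not increase the norm. If the root attributes differ, then $E[r_{\mathcal S}-r_{\mathcal S'}\mid X]=\varphi-E[\psi'\mid X]$, whose norm is at least $1/4-1/\sqrt{48}>1/10$. If only the orders differ, the conditional expectation is $(\pi-\pi')/d$, whose squared norm is at least $2/d^3\ge\gamma^2$. □

### The frontier

The root has signal 1, and each edge divides the signal by $d^2$ or $d^3$, hence by a number in $[4,D^3]$. For $\lambda>4^{1-3n/4}$, the *frontier* $F_\lambda$ consists of the first node of signal less than $\lambda$ on each branch. We set $b_{\mathcal L}(\lambda)=|F_\lambda|$.

Frontier nodes have depth at most $3n/4$, and their cells partition the outcomes. The function $b_{\mathcal L}$ is non-increasing and at most $\ell(\mathcal L)$. A set of nodes on or above $F_\lambda$, no two on the same branch, has at most $b_{\mathcal L}(\lambda)$ elements. Finally, if $\lambda\le1$,
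$$\lambda/D^3\le s(N)<\lambda\qquad\text{for all }N\in F_\lambda.\tag{4}$$

**Example 1.** Take binary attributes. A linear tree has $b_{\mathcal L}(\lambda)=1$. If all nodes split, depth $j$ has $2^j$ nodes of signal $8^{-j}$, so $b_{\mathcal L}(\lambda)$ has order $\lambda^{-1/3}$. If every second level splits, it has order $\lambda^{-1/5}$.

## 3 Learning from sales histories

### The probabilistic model

The history $\mathcal H$ consists of $m$ independent outcomes drawn from
$$p_{\mathcal L}(\mathbf o)=f(r_{\mathcal L}(\mathbf o))/M .$$
Here $\mathcal L$ is the hidden tree, and the *profile* $f$ is a function of mean 1 on the $M$ normalised ranks. We write $\mathcal H(\mathbf u)$ for the examples that extend $\mathbf u$. For $K\ge1$, the profile is *$K$-regular* if
$$1/K\le f\le K\qquad\text{and}\qquad(y-x)/K\le f(x)-f(y)\le K(y-x)\quad\text{for }x<y.$$

**Example 2.** The truncated geometric law with parameter $\mu$ has $f(x)\propto\exp(-\beta x)$, where $\beta=-M\ln(1-\mu)$. It is regular with $K=\exp(\beta)\max\{\beta,1/\beta\}$. The experiments of (Fargier, Gimenez, and Mengin 2018) aim at a mean rank of $M/4$. Taking $\mu=4/M$ gives $4\le\beta\le6$ for $M\ge8$, so one value of $K$ serves for all these catalogues.

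**Standing assumptions.** The profile is $K$-regular, $n$ exceeds a constant depending on $K$ and $D$, and $\ln n\le m\le2^n$. We put $\eta=\ln n/m$. The positive constants $c,C$, and those in $O$ and $\Theta$, depend only on $K$ and $D$.

Every threshold used below is at least $\eta/(4K^3)$, which exceeds $4^{1-3n/4}$ for large $n$. All our frontiers are therefore defined.

A *learner* maps the history, possibly at random, to a linear order. In the lower bounds it may know $f$ and use unlimited time.

### The ranking loss

The ranking loss of $\succ$ is
$$\mathsf{rloss}(\succ)=E_{p_{\mathcal L}}[r_\succ-r_{\mathcal L}]=\langle f(r_{\mathcal L}),\,r_\succ-r_{\mathcal L}\rangle .$$
For regular profiles it is equivalent to a squared Spearman distance.

**Proposition 2.** *For every linear order $\succ$,*
$$\frac1{2K}\|r_\succ-r_{\mathcal L}\|^2\le\mathsf{rloss}(\succ)\le\frac K2\|r_\succ-r_{\mathcal L}\|^2 .$$

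*Proof.* Interpolate $f$ linearly and let $\Phi$ be an antiderivative. The quantity
$$\Phi(x)-\Phi(y)+f(x)(y-x)=\int_x^y(f(x)-f(z))\,dz$$
lies between $(y-x)^2/(2K)$ and $K(y-x)^2/2$. Put $x=r_{\mathcal L}(\mathbf o)$ and $y=r_\succ(\mathbf o)$, and average over $\mathbf o$. The terms in $\Phi$ cancel, since both rankings take each normalised rank once. □

Regularity also bounds the Kullback–Leibler and chi-square divergences:
$$\mathrm{KL}(p_{\mathcal L},p_{\mathcal L'})\le\chi^2(p_{\mathcal L},p_{\mathcal L'})=\Big\|\frac{f(r_{\mathcal L})-f(r_{\mathcal L'})}{\sqrt{f(r_{\mathcal L'})}}\Big\|^2\le K^3\|r_{\mathcal L}-r_{\mathcal L'}\|^2.\tag{5}$$
By (2), the signal of a node thus controls both the information that an example carries about its subtree and the cost of getting that subtree wrong.

## 4 A lower bound for all learners

In this section $\lambda=\eta/(4K^3)$. The *top* of a tree consists of its nodes of signal at least $\lambda$, with their labels and outgoing edges. It determines $\mathsf{Anc}(N)$ and $\mathsf{inst}(N)$ for every $N\in F_\lambda$.

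**Proposition 3.** *Let $\mathcal L$ be a random LP-tree. Suppose that, given its top, the subtrees at $F_\lambda$ are independent, and the root attribute of each is uniform among the attributes not used above it. Then every learner satisfies*
$$E[\mathsf{rloss}]\ge c\,\eta\,E[b_{\mathcal L}(\eta)].$$

*Proof.* Condition on the top and on the learner's random choices, and let $\hat r$ be the learnt normalised rank. Fix $N\in F_\lambda$, and condition also on the subtrees at the other frontier nodes. Let $\mathcal L[\mathcal S]$ be the tree with subtree $\mathcal S$ at $N$. The true attribute $X$ at $N$ is uniform among at least $n/4$ candidates.

Changing $\mathcal S$ does not affect ranks outside $C(N)$. By (2) and (5), the laws of the history under any two subtrees have divergence at most $mK^3\lambda=(\ln n)/4$. By convexity, the mutual information between $X$ and $\mathcal H$ satisfies the same bound. Fano's inequality shows that every estimator of $X$ errs with probability at least
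$$1-\frac{(\ln n)/4+\ln2}{\ln(n/4)}\ge\frac12\qquad(n\ge256).$$

Take as estimator the root attribute of a subtree $\mathcal S'$ that minimises $\|(\hat r-r_{\mathcal L[\mathcal S']})1_{C(N)}\|$. When it errs, the triangle inequality, (2) and Proposition 1 give
$$\|(\hat r-r_{\mathcal L})1_{C(N)}\|\ge\tfrac12\|(r_{\mathcal L[\mathcal S']}-r_{\mathcal L})1_{C(N)}\|\ge\sqrt{s(N)}/20 .$$
Hence $E\|(\hat r-r_{\mathcal L})1_{C(N)}\|^2\ge s(N)/800$.

Sum over the frontier, whose cells partition the outcomes, and average over the top. Proposition 2 and (4) give
$$E[\mathsf{rloss}]\ge\frac{\lambda\,E[b_{\mathcal L}(\lambda)]}{1600KD^3}.$$
It remains to note that $b_{\mathcal L}(\lambda)\ge b_{\mathcal L}(\eta)$. □

**Proposition 4.** *For every LP-tree $\mathcal L$ and every learner, there is a target $\mathcal L'$ on which the expected loss is at least $c\,\eta\,b_{\mathcal L}(\eta)$. It has no more leaves than $\mathcal L$, and it agrees with $\mathcal L$ on all nodes of signal at least $\eta$ and on their outgoing edges.*

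*Proof.* Keep the top of $\mathcal L$, and replace the subtrees at $F_\lambda$ by independent uniformly random linear trees. Every resulting tree has the two stated properties, and in particular $b_{\mathcal L'}(\eta)=b_{\mathcal L}(\eta)$. By Proposition 3, one of them has the stated loss. □

## 5 An algorithm that meets the bound

We choose labels greedily, but explore both options, splitting and not splitting, at every node. In the second option the labels below are estimated afresh from the pooled examples.

Divide the history into two parts $\mathcal H_1,\mathcal H_2$, each with at least $m/3$ examples. In this section $\lambda=\Gamma\eta$, for a sufficiently large constant $\Gamma=\Gamma(K,D)\ge1$. To a label $(X,>)$, with position function $\pi$, we associate
$$g_{X,>}(\mathbf o)=\frac12-\frac{\pi(\mathbf o[X])}{|\underline X|-1}\in\Big[-\frac12,\frac12\Big].$$

**Algorithm 1:** $\mathsf{Grow}(\mathbf A,\mathbf u)$

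**Input:** a set $\mathbf A$ of attributes and an assignment $\mathbf u$ of some $\mathbf U\subseteq\mathbf A$
**Output:** an LP-tree on the attributes outside $\mathbf A$

1. Set $w\leftarrow1/|\underline{\mathbf A}|$ and $s\leftarrow w^2/|\underline{\mathbf U}|$.
2. If $s<\lambda$, return a fixed linear tree on the remaining attributes.
3. Choose $(X,>)$, with $X\notin\mathbf A$, to maximise $\sum_{\mathbf o\in\mathcal H_1(\mathbf u)}g_{X,>}(\mathbf o)$. Break ties by a fixed rule.
4. Let $\mathcal S_0$ have root label $(X,>)$ and single child $\mathsf{Grow}(\mathbf A\cup\{X\},\mathbf u)$.
5. Let $\mathcal S_1$ have root label $(X,>)$ and children $\mathsf{Grow}(\mathbf A\cup\{X\},\mathbf ux)$, for $x\in\underline X$.
6. Return whichever of $\mathcal S_0,\mathcal S_1$ has the smaller cost
$$\frac{w}{|\mathcal H_2|}\sum_{\mathbf o\in\mathcal H_2(\mathbf u)}r_{\mathcal S}(\mathbf o)+\lambda\,\ell(\mathcal S).$$

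The learnt tree $\hat{\mathcal T}$ is the result of the call with empty arguments. The algorithm needs the bounds $K$ and $D$, but no other knowledge of $f$ or of the target.

We use Bernstein's inequality in the following form (Boucheron, Lugosi, and Massart 2013). If $|W|\le1$ and $E[W^2]\le V$, the mean of $k$ independent copies of $W$ exceeds $E[W]$ by more than
$$\sqrt{2Vx/k}+2x/k\tag{6}$$
with probability at most $\exp(-x)$. The same holds for deviations below $E[W]$.

### Choice of node labels

**Proposition 5.** *Let $N$ be a node of the target with $s(N)\ge\lambda$. With arguments $(\mathsf{Anc}(N),\mathsf{inst}(N))$, line 3 chooses the label of $N$ with probability at least $1-\exp(-s(N)/\lambda)$.*

*Proof.* Let $\mathcal S$ be the subtree at $N$ and $(X,>)$ its root label, with $d=|\underline X|$. Put $g^*=g_{X,>}$, and let $g$ be the function of another available label. Both have mean zero under the uniform distribution. We first prove that, on the outcomes of $\mathcal S$:

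(i) $\langle1_I,g^*-g\rangle\ge0$ for every initial segment $I$ of the order $\mathcal S$;

(ii) $\langle-r_{\mathcal S},g^*-g\rangle\ge1/(100D^3)$.

Suppose that $g$ uses the attribute $X$, with different positions $\pi'$. The number of outcomes of $I$ with $X=x$ is non-increasing along $>$, so (i) follows from the rearrangement inequality. By (3), the left side of (ii) is
$$\frac{E[\pi(\pi-\pi')]}{d(d-1)}=\frac{E[(\pi-\pi')^2]}{2d(d-1)}\ge\frac1{D^3}.$$

Suppose now that $g$ uses another attribute, and let $I$ contain a fraction $z$ of the outcomes. The function $g$ has mean zero on each set $\{X=x\}$, and $I$ cuts at most one of these sets. Since $|g|\le1/2$,
$$\langle1_I,g\rangle\le\tfrac12\min\{z,1-z,1/d\}.$$
On the other hand, $\langle1_I,g^*\rangle$ is concave in $z$. It equals $z/2$ for $z\le1/d$ and $(1-z)/2$ for $z\ge1-1/d$, so it is at least the same minimum. This proves (i). For (ii), decomposition (3) gives
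$$\langle-r_{\mathcal S},g^*\rangle=\frac{d+1}{12d}>\frac1{12},\qquad\langle-r_{\mathcal S},g\rangle=\langle-\psi,g\rangle\le\frac1{2\sqrt{48}},$$
and these two bounds differ by more than $1/100$.

Write $w,q,s$ for the width, share and signal of $N$. By regularity, $x\mapsto f(a_{\mathbf v}+wx)+wx/K$ is non-increasing. By (1), on each block of $N$ the function $f(r_{\mathcal L})$ is therefore the sum of $-(w/K)r_{\mathcal S}$, a constant, and a non-negative combination of indicators of initial segments. Put $W=1_{C(N)}(g^*-g)$. Applying (i) and (ii) to every block gives
$$E_{p_{\mathcal L}}[W]\ge\frac{qw}{100KD^3}.$$
Also $|W|\le1$ and $E_{p_{\mathcal L}}[W^2]\le Kq$.

Apply (6) with $x=\theta ms$. The deviation is at most $qw(\sqrt{6K\theta}+6\theta)$, which is less than $E_{p_{\mathcal L}}[W]$ for a small enough $\theta=\theta(K,D)>0$. There are at most $D!\,n$ labels, so line 3 errs with probability at most $D!\,n\exp(-\theta ms)$. If $\theta\Gamma\ge3$ and $n\ge D!$, this is at most $n^{2-3s/\lambda}\le\exp(-s/\lambda)$. □

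### Choice of splits

Let $\mathcal C$ be the family of trees that could be returned if the choices at line 6 were made arbitrarily. It depends only on $\mathcal H_1$.

**Proposition 6.** *Given $\mathcal H_1$, every $\mathcal T^\circ\in\mathcal C$ satisfies*
$$E[\mathsf{rloss}(\hat{\mathcal T})\mid\mathcal H_1]\le3\,\mathsf{rloss}(\mathcal T^\circ)+4\lambda\,\ell(\mathcal T^\circ)+48K^2/m .$$

*Proof.* By (1), the cost at line 6 is the sum of the costs of the child subtrees and of a term fixed by the root label. By induction, $\hat{\mathcal T}$ minimises over $\mathcal C$ the mean of $r_{\mathcal T}$ on $\mathcal H_2$ plus $\lambda\ell(\mathcal T)$.

Next, $\mathcal C$ contains at most $n^{2\ell}$ trees with $\ell$ leaves. To see this, cut such a tree below each splitting node. This leaves at most $2\ell-1$ paths, each with between 1 and $n$ nodes. Their lengths, in depth-first order, determine the tree: the labels are fixed by $\mathcal H_1$, and a path ends in a leaf exactly when all attributes have been used.

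Put $\rho(\mathcal T)=\mathsf{rloss}(\mathcal T)$ and $Z_{\mathcal T}=r_{\mathcal T}-r_{\mathcal L}$, and let $\bar Z_{\mathcal T}$ be the mean of $Z_{\mathcal T}$ on $\mathcal H_2$. Under $p_{\mathcal L}$, the variable $Z_{\mathcal T}$ has mean $\rho(\mathcal T)$. By Proposition 2 its second moment is at most $2K^2\rho(\mathcal T)$. The deviation (6) is then at most $\rho(\mathcal T)/2+12K^2x/m$.

Take $x=3\ell(\mathcal T)\ln n+y$ and $\Gamma\ge36K^2$. Since $2\sum_{\ell\ge1}n^{-\ell}\le1$, with probability at least $1-\exp(-y)$ all $\mathcal T\in\mathcal C$ satisfy
$$|\bar Z_{\mathcal T}-\rho(\mathcal T)|\le\rho(\mathcal T)/2+\lambda\ell(\mathcal T)+12K^2y/m .$$
On this event,
$$\tfrac12\rho(\hat{\mathcal T})\le\bar Z_{\hat{\mathcal T}}+\lambda\ell(\hat{\mathcal T})+\frac{12K^2y}m\le\tfrac32\rho(\mathcal T^\circ)+2\lambda\ell(\mathcal T^\circ)+\frac{24K^2y}m .$$
Integrating this tail bound over $y\ge0$ gives the result. □

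### Loss and running time

**Proposition 7.** *Algorithm 1 uses $O(nm^{3/2})$ arithmetic operations. For every target $\mathcal L$,*
$$E[\mathsf{rloss}(\hat{\mathcal T})]\le C\,\eta\,b_{\mathcal L}(\eta).$$

*Proof.* Define $\mathcal T^\circ\in\mathcal C$ by descending $\mathcal L$ and copying its decisions to split. On each branch, stop at the first node that belongs to $F_\lambda$ or whose label is chosen wrongly, and make no further splits from there. Let $Q$ be the set of stopping nodes, and put $b=b_{\mathcal L}(\lambda)$. Then $\ell(\mathcal T^\circ)=|Q|\le b$. The cells of $Q$ partition the outcomes, so (2) and Proposition 2 give
$$\mathsf{rloss}(\mathcal T^\circ)\le\frac K2\sum_{N\in Q}s(N).$$

Frontier nodes contribute at most $\lambda b$ to this sum. For $i\ge0$, no two nodes with signal in $[4^i\lambda,4^{i+1}\lambda)$ lie on the same branch, so there are at most $b$ of them. By Proposition 5, the expected contribution of the wrongly labelled nodes is at most
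$$\lambda b\sum_{i\ge0}4^{i+1}\exp(-4^i)\le2\lambda b .$$
Proposition 6 now bounds the expected loss by $(9K/2+4)\lambda b+48K^2/m$. The claim follows from $\lambda=\Gamma\eta$ and $1\le b\le b_{\mathcal L}(\eta)$.

For the running time, a call with signal $s$ makes calls of total signal $s/d^2+d\cdot s/d^3\le s/2$. All calls together thus have signal at most 2. At most $2/\lambda$ of them pass line 2, so there are $O(m)$ calls in all.

An example extends $\mathbf u$ in at most $2^j$ calls of depth $j$, and the depth is at most $1+\log_4m$. Each example therefore takes part in $O(\sqrt m)$ calls. Apart from recursion, a call needs $O(n(1+|\mathcal H(\mathbf u)|))$ operations, and the bound follows. □

## 6 Application to random trees and to trees with few leaves

### Randomly generated trees

We use the generator of (Fargier, Gimenez, and Mengin 2018), with arbitrary parameters. The domain sizes are independent, with law $\nu$ on $\{2,\dots,D\}$. The tree is built from the root. Each node receives a uniformly random unused attribute and a uniformly random order, and each non-leaf node splits with probability $\sigma$. The profile may depend on the domain sizes. The learner may know these sizes, as well as $\nu$ and $\sigma$.

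Define $\alpha$ by
$$E_{d\sim\nu}\big[d^{\,2\alpha-2}(1-\sigma+\sigma d^{\,\alpha})\big]=1.\tag{7}$$
The left side is continuous and strictly increasing in $\alpha$. At $2/3$ it is at most 1, with equality only for $\sigma=1$. At 1 it is at least 1, with equality only for $\sigma=0$. So $\alpha$ is unique, and $2/3<\alpha<1$ when $0<\sigma<1$.

**Proposition 8.** *On randomly generated trees, every learner has expected loss at least $c\,\eta^\alpha$, and Algorithm 1 has expected loss at most $C\eta^\alpha$.*

*Proof.* Given the domain sizes, the generator satisfies the hypothesis of Proposition 3. By Propositions 3 and 7, it suffices to prove that
$$\eta^{\alpha-1}\le E[b_{\mathcal L}(\eta)]\le D\,\eta^{\alpha-1}.\tag{8}$$

Follow the branch of a uniformly random outcome. Its attributes form a uniform permutation that is independent of the domain sizes. The successive sizes $d_1,d_2,\dots$ are therefore independent with law $\nu$. The indicators $B_1,B_2,\dots$ of splitting are independent Bernoulli variables of mean $\sigma$, independent of the sizes.

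Let $w_j,s_j$ be the width and signal at depth $j$ on this branch. By (7),
$$Y_j=w_j^2s_j^{-\alpha}=\prod_{i\le j}d_i^{\,2\alpha-2+\alpha B_i}$$
is a martingale of mean 1. The depth $J$ at which the branch meets $F_\eta$ is a bounded stopping time. Given the tree, the branch passes through $N$ with probability $q(N)$. Optional stopping therefore gives
$$1=E[Y_J]=E\sum_{N\in F_\eta}q(N)w(N)^2s(N)^{-\alpha}=E\sum_{N\in F_\eta}s(N)^{1-\alpha}.$$
By (4), and because $0\le1-\alpha\le1/3$, every term lies between $\eta^{1-\alpha}/D$ and $\eta^{1-\alpha}$. This proves (8). □

**Example 3.** The 2018 experiments take $\sigma=0.2$ and $\nu$ uniform on $\{2,\dots,6\}$. The left side of (7) is about $0.996$ at $0.86$ and $1.030$ at $0.87$, and $\alpha\approx0.861$. In our range of $n$ and $m$, an expected loss of $\varepsilon$ thus needs $\Theta(\varepsilon^{-1/\alpha}\ln n)$ examples, with $1/\alpha\approx1.16$. Those experiments use only ten attributes, so this is a statement about their generator for large $n$, and not a prediction of their plots.

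### Trees with a bounded number of leaves

**Proposition 9.** *Fix any domains, any $K$-regular profile and any $\ell\ge1$. Over targets with at most $\ell$ leaves, the minimax expected loss is*
$$\Theta\big(\min\{\ell\eta,\ \eta^{2/3}\}\big).$$
*Algorithm 1 attains it without knowing $\ell$.*

*Proof.* Since $w\le q$, we have $s\le q^3$. By (4), every node of $F_\eta$ has share at least $\eta^{1/3}/D$, and these shares sum to 1. Hence $b_{\mathcal L}(\eta)\le\min\{\ell,D\eta^{-1/3}\}$, and Proposition 7 gives the upper bound.

Conversely, fix an order of the attributes, with domain sizes $d_1,d_2,\dots$. Let $h\ge0$ be the largest integer such that $P=d_1\cdots d_h\le\min\{\ell,\eta^{-1/3}\}$. Then $h\le n/3$ and $P>\min\{\ell,\eta^{-1/3}\}/D$. Take a tree with this order of attributes that splits exactly on its first $h$ levels. It has $P$ leaves, and its $P$ nodes of depth $h$ have signal $P^{-3}\ge\eta$. So $b_{\mathcal L}(\eta)=P$, and Proposition 4 gives the lower bound. □

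## 7 The limits of threshold splitting and pruning

We call a learner *$\tau$-local* if it grows an LP-tree $\mathcal T_0$ and then outputs an LP-tree $\mathcal T$, subject to three conditions.

- A non-leaf node of $\mathcal T_0$ splits whenever each resulting child would receive at least $\tau$ examples.
- The subtree of $\mathcal T_0$ at $N$ is a fixed function of the sequence of attributes above $N$, of $\mathsf{inst}(N)$, and of $\mathcal H(\mathsf{inst}(N))$.
- Each branch of $\mathcal T$ has the same sequence of attributes as some branch of $\mathcal T_0$.

The greedy algorithm of (Fargier, Gimenez, and Mengin 2018), with one attribute per node, threshold $\tau$ and a fixed rule for ties, is $\tau$-local. Its pruning step redirects edges to existing subtrees, so it meets the third condition for every penalty.

**Proposition 10.** *Suppose that $m$ exceeds a constant depending on $K$, $D$ and $\tau$. For all $\nu$ and $\sigma$, every $\tau$-local learner has expected loss at least $c\,m^{-2/3-C/\ln n}$ on randomly generated trees.*

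*Proof.* Fix the domain sizes and an outcome $\mathbf o$. Let $X_1,X_2,\dots$ be the attributes on its branch in $\mathcal L$. Let $N$ be the first node of this branch whose width $w$ satisfies $w^3<1/m$, and let $h$ be its depth. Then $w\ge m^{-1/3}/D$ and $h\le n/3+1$. Put
$$t=\Big\lceil\frac{\ln m}{\ln(n/(2D))}\Big\rceil ,$$
so that $h+t\le n/2$ for large $n$. We claim that, with probability at least $1/2$, no branch of $\mathcal T_0$ begins with $X_1,\dots,X_{h+t}$.

Condition on all of $\mathcal L$ except its subtree $\mathcal S$ at $N$. The sequence $\xi=(X_{h+1},\dots,X_{h+t})$ takes each of its values with probability at most $(2/n)^t$.

There are at most $Dm^{1/3}$ assignments $\mathbf v$ of $X_1,\dots,X_h$. Each count $|\mathcal H(\mathbf v)|$ is binomial with mean at least $m^{2/3}/(KD)$. By the Chernoff bound, all these counts are at least $\tau$ with probability at least $3/4$. On that event, a branch of $\mathcal T_0$ beginning with $X_1,\dots,X_h$ splits at all $h$ nodes, and so reaches a node instantiated by some $\mathbf v$. Its next $t$ attributes belong to a list $\Lambda_{\mathbf v}$ of at most $D^t$ sequences. The second condition defines this list as a function of $\mathcal H(\mathbf v)$, whether or not the node is actually reached.

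Fix $\mathbf v$, and replace every example that does not extend $\mathbf v$ by a blank. Let $P_{\mathcal S}$ be the law of one such censored example, and fix a reference subtree $\mathcal S_0$. If $\mathbf v$ does not extend $\mathsf{inst}(N)$, then $P_{\mathcal S}=P_{\mathcal S_0}$. Otherwise $\mathbf v$ defines a block of $N$, whose total probability does not depend on $\mathcal S$. The computation in (5), restricted to this block, gives
$$\chi^2(P_{\mathcal S},P_{\mathcal S_0})\le K^3w^3\le K^3/m .$$

Consider the reference experiment in which the censored history is drawn from $P_{\mathcal S_0}$, independently of $\mathcal S$. There the event $\xi\in\Lambda_{\mathbf v}$ has probability at most $(2D/n)^t\le1/m$. The likelihood ratio of the true experiment to the reference one has second moment at most $(1+K^3/m)^m\le\exp(K^3)$. By the Cauchy–Schwarz inequality,
$$\Pr(\xi\in\Lambda_{\mathbf v})\le\exp(K^3/2)\,m^{-1/2}.$$
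The sum over $\mathbf v$ is at most $D\exp(K^3/2)\,m^{-1/6}$, which is at most $1/4$ for large $m$. This proves the claim.

Let $\omega(\mathbf o)$ be the width of the first node at which the branches of $\mathbf o$ in $\mathcal L$ and $\mathcal T$ have different labels, or 0 if there is none. By the claim and the third condition, $\omega(\mathbf o)\ge m^{-1/3}D^{-t}$ with probability at least $1/2$.

If $\omega(\mathbf o)>0$, the outcomes that agree with $\mathbf o$ on the attributes above this node form a block of both trees, on which $\omega$ is constant. Distinct blocks of this kind are disjoint. By (1) and Proposition 1, the mean of $(r_{\mathcal T}-r_{\mathcal L})^2$ on such a block is at least $\gamma^2\omega^2$. Hence $\|r_{\mathcal T}-r_{\mathcal L}\|^2\ge\gamma^2\|\omega\|^2$, and Proposition 2 yields
$$E[\mathsf{rloss}(\mathcal T)]\ge\frac{\gamma^2}{4K}\,m^{-2/3}D^{-2t}\ge c\,m^{-2/3-C/\ln n}.\qquad\square$$

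For instance, take $m=n\to\infty$ with the parameters of Example 3. The loss of Algorithm 1 is $m^{-\alpha+o(1)}$ with $\alpha\approx0.861$, while that of the greedy algorithm is at least $m^{-2/3-o(1)}$. Pruning can discard unnecessary branches, but the labels that it keeps were estimated after the sample had been divided among those branches.

## 8 Conclusion and perspectives

For regular distributions and $\ln n\le m\le2^n$, the difficulty of learning an LP-tree is governed by the number of its branches at signal $\ln n/m$. The loss can be inversely proportional to the sample size when the number of leaves is bounded, but not when nodes split with a fixed positive probability. Attaining the optimal exponent requires going beyond threshold splitting followed by the removal of branches.

Our constants are large and have not been optimised, so in practice $\lambda$ would have to be tuned on data. It would be interesting to find the exact constant in Proposition 8 for the geometric law. The rates also remain open for nodes with several attributes, and for profiles that vanish or have flat parts.
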